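\documentclass[11pt]{article}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\EE}{\textsc{Equilibrium Existence}}
\newcommand{\EP}{\textsc{Equilibrium President}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W[1]}}
\DeclareMathOperator{\tw}{tw}

\title{Computing Equilibrium Nominations Beyond Plurality\\ in Party-Aligned Single-Peaked Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
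We consider elections in which every party strategically picks one nominee and the voters' preferences are party-aligned single-peaked. The main theorem of Faliszewski et al.\ (AAAI 2026) says that, under Plurality, one can decide in polynomial time whether a pure Nash equilibrium exists and whether a given party wins in one. We extend it to $t$-Approval with $t$ in the input, to Maximin, and to every scoring rule that has boundedly many score values and a \emph{step graph} of bounded treewidth. Our algorithm also counts equilibria, allows weighted voters and three ways of valuing ties, and closes a gap in the original proof. In the same domain, both problems are $\NP$-complete for Borda. If parties only care about being among the winners, they are also $\NP$-complete for a rule with scores in $\{0,1,2\}$. For such parties, and assuming $\FPT\neq\Wone$, we determine exactly which rules are tractable among those with at most three score values and among those that give points to fewer than a third of the nominees.
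\end{abstract}

\section{Introduction}

Suppose that the towns along a valley are to share one new hospital. Each town has several plots of land, but may put only one of them on the ballot. The residents agree on the order of the towns, though not on which plots are easy to reach, and every town wants to host the hospital. For years, such decisions were made by letting each resident tick one box. Now the regional council is thinking of allowing three ticks, or of awarding points by rank. Can one still work out whether the towns' proposals can settle down, and who may win if they do?

Faliszewski, Ka\'zmierowski, Lisowski, Schlotter, and Turrini~\cite{source} model such situations as games in which \emph{parties} nominate \emph{candidates}. They ask whether a pure Nash equilibrium exists (\EE) and whether a given party wins in one (\EP). Under Plurality, they show that both problems are $\NP$-hard even for single-peaked voters. Their main theorem states that both become polynomial-time solvable for \emph{party-aligned single-peaked} preferences, where the voters share an axis of the parties but not necessarily of the candidates within a party. They leave other voting rules open. Since then, Cechl\'arov\'a et al.~\cite{stable} have shown that, for unrestricted preferences, deciding the existence of an equilibrium is $\NP$-complete under $t$-Approval, $t$-Veto, Borda, Maximin, and other rules. To our knowledge, the party-aligned domain has been studied only for Plurality.

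\paragraph{Our Contribution.}
We show that tractability in this domain holds for many rules besides Plurality, and we identify where it fails. The starting point is an observation on who competes with whom. Take five nominees $c_1,\dots,c_5$, listed along the axis, and the $2$-Approval vote
\[
c_3\succ c_2\succ c_4\succ c_5\succ c_1 .
\]
The nominees without a point are $c_4$, $c_5$, and $c_1$. They are exactly those ranked below a nominee at distance two on the axis. This holds for every single-peaked vote. Hence, under $2$-Approval, a party's score does not depend on whom the two adjacent parties nominate.

In general, call $t$ a \emph{step} of a scoring vector $\alpha$ if $\alpha_t>\alpha_{t+1}$. The \emph{step graph} joins two parties if their distance on the axis is a step. A party's score depends only on its own nominee and those of its neighbours in this graph. Our results, all for party-aligned single-peaked preferences, are as follows.
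\begin{enumerate}
\item Equilibria, and equilibria won by a given party, can be found and counted in polynomial time whenever the number of steps and the treewidth of the step graph are bounded. This covers $t$-Approval and $t$-Veto with $t$ in the input, and all rules that distinguish only a constant number of top and bottom positions. The same method handles Maximin and, if the total weight of the voters is odd, every Condorcet-consistent rule. Voters may have weights encoded in binary, and all three utility models of~\cite{stable} are allowed.

\item Both problems are $\NP$-complete for every strictly decreasing scoring rule, such as Borda. Unless $\FPT=\Wone$, a scoring rule for which \EP\ is polynomial-time solvable must elect, in this domain, the same winners as a rule with boundedly many score values.

\item For the utilities used in~\cite{source}, and assuming $\FPT\neq\Wone$, we obtain two dichotomies. A rule that gives points to fewer than a third of the nominees is tractable if and only if its step graphs have bounded treewidth. A rule with at most three score values, having steps $a\leq b$ for $k$ nominees, is tractable if and only if $\min\{b/\gcd(a,b),\,k/b\}$ is bounded.
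\end{enumerate}
Statements marked with $\star$ are proved in the appendix.

\begin{remark}
The proof of the main theorem in the arXiv version of~\cite{source} compares the score of a deviating party with the winning score \emph{before} the deviation. This can give the wrong answer (Example~\ref{ex:gap}). We do not rely on that argument, and our Theorem~\ref{thm:main} confirms that their theorem is true.
\end{remark}

\paragraph{Related Literature.}
The nomination model is due to Faliszewski et al.~\cite{fgllm}, who studied possible and necessary presidents under Plurality. These problems were later examined for other scoring rules by Cechl\'arov\'a et al.~\cite{hardness}, Schlotter et al.~\cite{short}, and Cechl\'arov\'a and Schlotter~\cite{necessary}. Equilibrium nominations in the Hotelling--Downs setting were studied by Harrenstein et al.~\cite{hotelling} and Deligkas et al.~\cite{deligkas}. The closest papers to ours are~\cite{source} and~\cite{stable}. In particular, the Plurality case of our locality observation is essentially Lemma~5 of~\cite{source}, and the plan of guessing a score and then running a dynamic program also comes from there.

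Several of our tools are standard. Peters~\cite{peters} splits single-peaked votes into top segments, which are intervals, to compute committees. Tree decompositions are used to find pure equilibria of graphical games by Gottlob et al.~\cite{ggs} and by Daskalakis and Papadimitriou~\cite{dp}. Their results do not apply directly, because whether a party wins depends on all scores. Our reductions adapt McGarvey's pairs of nearly opposite votes~\cite{mcgarvey} and, like those in~\cite{source,stable}, destroy unwanted equilibria with a small cyclic game. The route from unbounded treewidth to hardness through grid minors is that of Grohe, Schwentick, and Segoufin~\cite{gss}.

\section{Preliminaries}

\subsection{Nomination Games}

We write $[k]=\{1,\dots,k\}$. An election has a candidate set $C$, partitioned into $k\geq2$ parties $P_1,\dots,P_k$, and a non-empty set $V$ of voters. We often refer to $P_i$ as party~$i$. Each voter $v$ has a strict order $\succ_v$ over $C$ and a positive integer weight, encoded in binary; all our hardness results use unit weights. The total weight is $n$, and $M(a,b)$ is the weight of the voters who prefer $a$ to $b$. We denote the length of the input by $L$.

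A \emph{nomination scheme} is a tuple $\vec c=(c_1,\dots,c_k)\in P_1\times\dots\times P_k$. Restricting the votes to these \emph{nominees} gives the \emph{reduced election}, from which a voting rule selects the winners. A party wins if its nominee does. A losing party has utility $0$. Following~\cite{stable}, a party that is one of $r$ winners has \emph{optimistic} utility $1$ and \emph{expected} utility $1/r$; its \emph{pessimistic} utility is $1$ if $r=1$ and $0$ otherwise. The model of~\cite{source} is the optimistic one. A scheme is a (pure) \emph{Nash equilibrium} if no party can raise its utility by changing only its own nominee.

\subsection{Voting Rules}

A \emph{scoring vector} is a non-constant sequence $\alpha=(\alpha_1,\dots,\alpha_k)$ of integers with $\alpha_1\geq\dots\geq\alpha_k\geq0$. A voter gives $\alpha_r$ points, multiplied by her weight, to the nominee in position $r$. The total of party $i$ is its \emph{score} $\sigma_i(\vec c)$, and the parties with the highest score win. We set
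\[
\delta_t=\alpha_t-\alpha_{t+1}\quad\text{for } t\in[k-1],
\qquad D=\{t:\delta_t>0\},
\]
and call the elements of $D$ \emph{steps}. Thus $\alpha$ takes $|D|+1$ values. A \emph{scoring rule} provides a vector $\alpha^k$ for each $k$, computable in time polynomial in $k$. The vector of $t$-Approval has $t$ ones followed by zeros, $t$-Veto is $(k-t)$-Approval, and Plurality is $1$-Approval. Borda uses $(k-1,\dots,1,0)$.

Under \emph{Maximin}, the score of party $i$ is $\min_{j\neq i}M(c_i,c_j)$. A rule is \emph{Condorcet-consistent} if $c_i$ is its only winner whenever this minimum exceeds $n/2$.

\subsection{Structured Preferences and Treewidth}

A vote is \emph{single-peaked} on an \emph{axis}, that is, a linear order of the candidates, if each of its top segments is an interval of the axis. Equivalently, no candidate is ranked below both a candidate on its left and one on its right. An election is \emph{party-aligned single-peaked} with \emph{party axis} $P_1,\dots,P_k$ if each vote is single-peaked on some axis that lists the members of $P_1$ first, then those of $P_2$, and so on. The order within the parties may depend on the voter. A party axis, if there is one, can be found in $O(|C|\cdot|V|\cdot k)$ time~\cite[Theorem~1]{source}, so we always number the parties along it.

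A \emph{tree decomposition} of a graph $G$ is a tree whose nodes carry vertex sets, called \emph{bags}, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its width is the largest bag size minus one. The \emph{treewidth} $\tw(G)$ is the least possible width. We write $N[i]$ for the set consisting of a vertex $i$ and its neighbours.

\section{Scoring Rules Under Party-Aligned Single-Peakedness}
\label{sec:structure}

We begin by describing the domain through its reduced elections. This is a reformulation of Lemma~1 in~\cite{source}.

\begin{lemma}[$\star$]
\label{lem:domain}
An election is party-aligned single-peaked with party axis $P_1,\dots,P_k$ if and only if, for every scheme $\vec c$, all votes of the reduced election are single-peaked on $c_1,\dots,c_k$.
\end{lemma}

\paragraph{Scores from Pairwise Comparisons.}
The following identity underlies all our algorithms for scoring rules.

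\begin{lemma}
\label{lem:identity}
In a party-aligned single-peaked election, every scheme $\vec c$ and party $i$ satisfy
\[
\sigma_i(\vec c)=\alpha_1n-\sum_{j\neq i}\delta_{|i-j|}\,M(c_j,c_i).
\]
\end{lemma}

\begin{proof}
Let voter $v$ rank $c_i$ in position $r$ among the nominees. Both her top $r-1$ and her top $r$ nominees form intervals. Hence the nominees above $c_i$ are either $c_{i+1},\dots,c_{i+r-1}$ or $c_{i-1},\dots,c_{i-r+1}$. In both cases,
\[
\sum_{j:\,c_j\succ_v c_i}\delta_{|i-j|}=\delta_1+\dots+\delta_{r-1}=\alpha_1-\alpha_r .
\]
Multiply by the weight of $v$ and sum over all voters.
\end{proof}

\begin{definition}
The \emph{step graph} $G(\alpha)$ has vertex set $[k]$, with $i$ and $j$ adjacent if $|i-j|\in D$.
\end{definition}

The step graph has maximum degree at most $2|D|$. By Lemma~\ref{lem:identity}, the score of party $i$ depends only on the nominees of the parties in $N[i]$.

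\paragraph{Discarding Irrelevant Steps.}
Steps close to the bottom of the ballot may have no influence on who wins. Let $s=\min D$. If no step exceeds $k-s$, put $\alpha^*=\alpha$. Otherwise let $u$ be the least step exceeding $k-s$, and put $\alpha^*_r=\max\{\alpha_r,\alpha_{u+1}\}$ for all $r$; this removes the steps larger than $u$. We call $\alpha^*$ the \emph{trimmed vector}. Its steps are those in $D\cap[k-s]$ and at most one more element of $D$.

\begin{lemma}[$\star$]
\label{lem:trim}
In a party-aligned single-peaked election, $\alpha$ and $\alpha^*$ yield the same winners in every scheme.
\end{lemma}

\section{Finding a Nash Equilibrium}
\label{sec:algorithm}

For a given voting rule and utility model, we consider the two problems of~\cite{source}.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\EE\ (respectively, \EP)
\begin{description}
\item[Input:] An election with parties (and a distinguished party $P_\kappa$).
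\item[Question:] Is some nomination scheme a Nash equilibrium (in which $P_\kappa$ wins)?
\end{description}}}
\medskip

Our main result solves the counting versions of both.

\begin{theorem}
\label{thm:main}
Suppose we are given a party-aligned single-peaked election with weighted voters and a scoring vector $\alpha$. Let $\alpha^*$ have $d$ steps, and let $w=\tw(G(\alpha^*))$. Under optimistic, expected, or pessimistic utilities, we can count the Nash equilibria, or those in which a given party wins, and find one if there is any, in time $|C|^{O(d^2w)}\cdot L^{O(1)}$.
\end{theorem}

Trimming can only decrease $d$ and $w$, so it suffices to bound them for $\alpha$ itself.

\begin{corollary}
\label{cor:rules}
For party-aligned single-peaked elections, the tasks in Theorem~\ref{thm:main} take polynomial time for each of the following classes of vectors, even if the vector is part of the input:
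\begin{enumerate}
\item[(a)] vectors with two values, including $t$-Approval and $t$-Veto for all $t$;
\item[(b)] for any fixed $\ell$, vectors that are constant apart from their first $\ell$ and last $\ell$ entries;
\item[(c)] vectors whose first $\lfloor k/2\rfloor+1$ entries are equal.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) there is one step, and the step graph is a disjoint union of paths. In case (b) there are at most $2\ell$ steps, and every edge $ij$ has $|i-j|\leq\ell$ or an end in $[\ell]$. So the sets $([\ell]\cup\{i,\dots,i+\ell\})\cap[k]$, arranged on a path, form a tree decomposition of width at most $2\ell$. In case (c) we have $s>k-s$, so $\alpha^*$ has a single step.
\end{proof}

Case (b) contains all \emph{short} and \emph{Veto-like} rules of Schlotter et al.~\cite{short}. Before proving Theorem~\ref{thm:main}, we show why deviations need some care.

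\begin{example}
\label{ex:gap}
The Plurality election in~\cite[Theorem~3]{source} has parties $\{a_1,a_2\}$ and $\{b_1,b_2\}$ and the votes
\[
a_1\succ b_1\succ a_2\succ b_2,\qquad
b_1\succ a_2\succ b_2\succ a_1,\qquad
a_2\succ b_2\succ a_1\succ b_1 .
\]
It is party-aligned single-peaked and has no equilibrium. In the scheme $(a_2,b_2)$ the winning score is $3$, and the loser cannot reach this score by deviating. Thus the scheme passes the test of~\cite[Lemma~6]{source}. Yet $b_1$ defeats $a_2$ by two votes to one: the deviation lowers the score needed to win.
\end{example}

\paragraph{Local Scores.}
Let $G$ be a graph on $[k]$. We call integer score functions $\sigma_1,\dots,\sigma_k$ \emph{$G$-local} if each $\sigma_i(\vec c)$ is polynomial-time computable and depends only on the nominees of the parties in $N[i]$. By Lemmas~\ref{lem:identity} and~\ref{lem:trim}, Theorem~\ref{thm:main} follows from the next lemma, applied to the scores of $\alpha^*$.

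\begin{lemma}
\label{lem:local}
Let $G$ have maximum degree $\Delta\geq1$ and treewidth $w$. If the winners are the parties that maximise given $G$-local scores, then the tasks in Theorem~\ref{thm:main} take time $|C|^{O(\Delta^2w)}\cdot L^{O(1)}$.
\end{lemma}

We prove the lemma by guessing enough of the highest scores to make every deviation checkable locally.

\paragraph{Summarising a Scheme.}
Put $h=\min\{k,\Delta+2\}$. Given a scheme $\vec c$, let $z$ be its $h$-th largest score, counted with multiplicity. The \emph{summary} $Z(\vec c)$ is the multiset of all scores in $\vec c$ that are at least $z$.

\begin{lemma}
\label{lem:summary}
Let $\vec c\,'$ agree with $\vec c$ outside party $i$. Obtain $Z'$ from $Z(\vec c)$ by removing one copy of $\sigma_j(\vec c)$ for each $j\in N[i]$ with $\sigma_j(\vec c)\geq z$, and then inserting $\sigma_j(\vec c\,')$ for each $j\in N[i]$. Then $\max Z'$ is the winning score in $\vec c\,'$, and its multiplicity in $Z'$ is the number of winners.
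\end{lemma}

\begin{proof}
Parties outside $N[i]$ keep their scores. So $Z'$ lists the scores in $\vec c\,'$ of all parties, except those that lie outside $N[i]$ and score less than $z$. If there is such an exception, then $k>h$, and so $h=\Delta+2>|N[i]|$. Hence some party outside $N[i]$ scores at least $z$, and no omitted party wins in $\vec c\,'$.
\end{proof}

Let $S$ be the set of all scores that occur in some scheme. By locality, $|S|\leq k|C|^{\Delta+1}$, and we can list $S$ by trying all nominations within each set $N[i]$. Call a multiset $Z$ over $S$ \emph{admissible} if $h\leq|Z|\leq k$ and fewer than $h$ of its elements exceed $\min Z$. Every summary is admissible. Moreover, an admissible $Z$ is the summary of $\vec c$ if and only if it is the multiset of those scores in $\vec c$ that are at least $\min Z$. We count the equilibria with summary $Z$ for each admissible $Z$, and add up the results.

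\paragraph{Testing Deviations Locally.}
Fix an admissible $Z$ and put $z=\min Z$. Given a scheme $\vec c$ and a party $i$, carry out the computation of Lemma~\ref{lem:summary} for every $c_i'\in P_i$, including $c_i$. Use $Z$ in place of $Z(\vec c)$, and skip any removal that is impossible. Comparing $\sigma_i(\vec c\,')$ with $\max Z'$ and reading off the multiplicity assigns a utility to each $c_i'$. We say that $i$ is \emph{content} if $c_i$ has the largest of these utilities.

Whether $i$ is content depends only on the nominees of the parties within distance two of $i$ in $G$. If $Z=Z(\vec c)$, then the computed utilities are the true ones, so $\vec c$ is an equilibrium if and only if all parties are content.

To enforce $Z=Z(\vec c)$, take a variable $X_y$ for each of the at most $h$ distinct values $y$ in $Z$, and define
\[
\varphi_i(\vec c)=
\begin{cases}
X_{\sigma_i(\vec c)} & \text{if $i$ is content and $\sigma_i(\vec c)\in Z$,}\\
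1 & \text{if $i$ is content and $\sigma_i(\vec c)<z$,}\\
0 & \text{otherwise,}
\end{cases}
\qquad\qquad
\Phi=\sum_{\vec c}\ \prod_{i=1}^k\varphi_i(\vec c).
\]
Let $X^Z$ be the monomial in which the exponent of $X_y$ is the multiplicity of $y$ in $Z$. A scheme contributes $X^Z$ to $\Phi$ precisely when all parties are content and its scores of at least $z$ form the multiset $Z$. Therefore the coefficient of $X^Z$ is the number of equilibria with summary $Z$.

To count only equilibria won by $P_\kappa$, we set $\varphi_\kappa(\vec c)=0$ unless $\sigma_\kappa(\vec c)=\max Z$. In the same way we can prescribe the nominees of some parties, while still testing all their deviations. Prescribing nominees one at a time, and keeping the count positive, produces an equilibrium.

\paragraph{Computing the Polynomial.}
Compute a tree decomposition of $G$ of width $w$ in time $k^{O(w)}$~\cite{acp}. Enlarge each bag by all vertices within distance two of it, so that bags have size at most $(w+1)(\Delta^2+1)$. The bags now containing $i$ are those that originally met the ball of radius two around $i$. This ball is connected, so they still form a subtree. Each such ball lies inside some enlarged bag, and we assign $i$ to one node with such a bag.

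Root the tree. For a node $x$ with bag $B_x$ and a choice $f$ of nominees for the parties in $B_x$, let
\[
\Phi_x(f)=\prod_{i\text{ assigned to }x}\varphi_i(f)\ \cdot\prod_{x'\text{ child of }x}\ \sum_{g}\Phi_{x'}(g),
\]
where $g$ ranges over the choices for $B_{x'}$ that agree with $f$ on $B_x\cap B_{x'}$. A party that occurs both inside and outside the subtree of $x'$ lies in $B_x\cap B_{x'}$. By induction, $\Phi_x(f)$ is thus the sum, over all extensions of $f$ to the parties occurring in the subtree of $x$, of the product of the factors assigned to that subtree. Summing over $f$ at the root gives $\Phi$.

\paragraph{Running Time.}
An admissible multiset is determined by its size and its $h$ largest elements. As $k\leq|C|$, there are at most $k|S|^h=|C|^{O(\Delta^2)}$ of them. For each one, the recursion uses $|C|^{O(\Delta^2w)}$ evaluations of factors and operations on polynomials. These polynomials have at most $(k+1)^h$ coefficients, each at most $|C|^k$. The weights and the entries of $\alpha$ enter only when scores are computed and compared. This proves Lemma~\ref{lem:local} and Theorem~\ref{thm:main}.\qed

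\medskip
Lemma~\ref{lem:local} also applies outside the family of scoring rules.

\begin{corollary}
\label{cor:condorcet}
For party-aligned single-peaked elections, the tasks in Theorem~\ref{thm:main} take polynomial time under Maximin. If the total weight is odd, the same holds for every Condorcet-consistent rule.
\end{corollary}

\begin{proof}
For $j>i$, a voter who prefers $c_j$ to $c_i$ also prefers $c_{i+1}$ to $c_i$. Hence $M(c_i,c_j)\geq M(c_i,c_{i+1})$, and symmetrically for $j<i$. So Maximin scores are local for the path on $[k]$. If the total weight is odd, the nominee at the weighted median of the voters' peaks beats every other nominee by a strict majority~\cite{black}. Then all Condorcet-consistent rules agree with Maximin in every scheme.
\end{proof}

\section{Limits of Tractability}
\label{sec:hardness}

We now show that neither the bound on the number of steps nor the bound on the treewidth can be dropped. Throughout, $\Wone$-hardness refers to the number of parties as the parameter; it excludes a polynomial-time algorithm unless $\FPT=\Wone$. Both problems are in $\NP$, since a scheme has at most $|C|$ deviations to check.

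\begin{theorem}
\label{thm:many}
Fix a scoring rule and any of the three utility models, and consider party-aligned single-peaked elections.
\begin{enumerate}
\item[(a)] If the trimmed vectors take unboundedly many values, then \EP\ is $\Wone$-hard.
\item[(b)] If, for some $\varepsilon>0$ and all large $k$, the vector $\alpha^k$ has at least $k^\varepsilon$ steps $t\leq k/2$, then \EP\ is $\NP$-complete.
\end{enumerate}
If $\alpha^k_1>\alpha^k_2$ for all $k$, both statements also hold for \EE. In particular, both problems are $\NP$-complete for every rule with strictly decreasing vectors.
\end{theorem}

Call a scoring vector \emph{top-heavy} if all its steps are less than $k/3$. After subtracting $\alpha_k$ from all entries, this means that a voter gives points to fewer than a third of the nominees. A rule is top-heavy if $\alpha^k$ is top-heavy for all large $k$.

\begin{theorem}
\label{thm:top}
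Fix a top-heavy scoring rule, and consider party-aligned single-peaked elections with optimistic utilities. If the graphs $G(\alpha^k)$ have bounded treewidth, then \EE\ and \EP\ are polynomial-time solvable. Otherwise both are $\Wone$-hard.
\end{theorem}

\begin{theorem}[$\star$]
\label{thm:three}
Fix a scoring rule whose vectors take at most three values, and consider party-aligned single-peaked elections with optimistic utilities. Let $a_k$ and $b_k$ be the least and the greatest step of $\alpha^k$, and put
\[
\rho_k=\min\Bigl\{\frac{b_k}{\gcd(a_k,b_k)},\ \frac{k}{b_k}\Bigr\}.
\]
If $\rho_k$ is bounded, then \EE\ and \EP\ are polynomial-time solvable. Otherwise both are $\Wone$-hard. If $\rho_k\geq k^\varepsilon$ for some $\varepsilon>0$ and all large $k$, both are $\NP$-complete.
\end{theorem}

For example, the rule $(2,1,\dots,1,0,\dots,0)$ is tractable if it has ten positive entries, or $\lfloor k/10\rfloor$ of them. With $\lfloor\sqrt k\rfloor$ positive entries, both problems are $\NP$-complete. So Corollary~\ref{cor:rules}(a) does not extend to three values unless $\mathsf P=\NP$.

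We reduce from \emph{binary constraint satisfaction} (CSP). An instance on a graph $H$ has a variable for each vertex, with pairwise disjoint non-empty domains, and a set of \emph{forbidden pairs} of values for each edge. An assignment \emph{violates} an edge if it uses one of its forbidden pairs, and is a \emph{solution} if it violates no edge.

\paragraph{Couples of Voters.}
Let $i<j$ and $t=j-i$. A \emph{couple of type $(i,j)$} consists of two voters with votes of the form
\[
P_{i+1}\succ\dots\succ P_{j-1}\succ (P_i\cup P_j)\succ P_{j+1}\succ\dots\succ P_k\succ P_{i-1}\succ\dots\succ P_1 .
\]
Only the order inside $P_i\cup P_j$ needs to be specified. In every scheme, $c_i$ and $c_j$ take positions $t$ and $t+1$, and both of their orders give a single-peaked vote. By Lemma~\ref{lem:domain}, couples are party-aligned single-peaked. So are \emph{block voters}, who rank each party's members consecutively and the parties in a single-peaked order.

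The voters of a \emph{neutral} couple order $P_i\cup P_j$ in opposite ways. Next, let $a$ belong to one of these two parties and $b$ to the other. A couple \emph{favouring $a$ over $b$} uses the orders
\[
a\succ b\succ \overrightarrow{Y}\qquad\text{and}\qquad \overleftarrow{Y}\succ a\succ b ,
\]
where $\overrightarrow{Y}$ lists the rest of $P_i\cup P_j$ and $\overleftarrow{Y}$ is its reverse. This couple is \emph{active} if both $a$ and $b$ are nominated. An inactive couple ranks $c_i$ and $c_j$ once in each order, so it awards the same points as a neutral one, whatever the scheme. Compared with this, an active couple moves $\delta_t$ points from $b$ to $a$ and changes nothing else. The \emph{baseline} of a party is the score it would have if all couples were neutral. It does not depend on the scheme.

\paragraph{Rules with Many Steps.}
If a party has many neighbours in the step graph, it can check a whole CSP instance by itself.

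\begin{lemma}
\label{lem:star}
Let $s=\min D$, and choose either
\[
\text{(i)}\ \ p=s,\ F=D\cap[k-s],\qquad\text{or}\qquad
\text{(ii)}\ \ p=\lfloor k/2\rfloor,\ F=D\cap[p].
\]
Given a CSP instance with at most $|F|-2$ variables and at least one forbidden pair, we can build a party-aligned single-peaked election with $k$ parties such that, in each utility model, party $p+1$ wins in some equilibrium if and only if the instance has a solution. If $s=1$ and there is no solution, there is no equilibrium. The construction takes time polynomial in the instance size, $k$, the encoding length of $\alpha$, and, in case~(i) only, $\alpha_1$.
\end{lemma}

\begin{proof}
Put $q=p+1$. In both cases $s\in F$, $s\leq p$, and $p+t\leq k$ for all $t\in F$. Let $t^\circ\in F$ minimise $\delta_t$, and write $\delta^\circ=\delta_{t^\circ}$. Assign the variables to distinct parties $p+t$ with $t\in F\setminus\{1,t^\circ\}$. The candidates of such a party are the values of its variable. Let $P_q=\{0,1\}$, and let $P_p$ contain a candidate $(e,x)$ for each forbidden pair $e$ and each $x\in\{0,1\}$. All other parties are singletons. For each $(e,x)\in P_p$ we create:
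\begin{enumerate}
\item one couple favouring $(e,x)$ over $b$, for each $b\in P_{p+t^\circ}$;
\item three couples favouring $b$ over $(e,x)$, for each value $b\notin e$ of either of the two variables of $e$;
\item two couples favouring $1-x\in P_q$ over $(e,x)$.
\end{enumerate}
We also add two block voters, whose orders begin with $p,p+1,\dots,k$ and with $q,q-1,\dots,1$.

Next, we equalise the baselines of $p$ and $q$. The two block voters together treat $p$ and $q$ equally, as does a neutral couple of type $(p,q)$. A neutral couple of type $(p,p+t)$ with $t\geq2$ gives $2\alpha_1$ points to $q$ and $\alpha_t+\alpha_{t+1}$ points to $p$. In case~(ii) we have $t\leq p$, and we offset each couple of this type by two block voters whose orders begin with
\[
p,p-1,\dots,p-t+2,q\qquad\text{and}\qquad p,p-1,\dots,p-t+1,q .
\]
In case~(i) we replace every couple by $\delta_s$ copies. The baseline of $q$ then exceeds that of $p$ by a non-negative multiple of $\delta_s$. We close the gap with block voters beginning with $p,p-1,\dots,1,q$, each of whom reduces it by $\alpha_1-\alpha_{s+1}=\delta_s$. The copying multiplies all score differences below by $\delta_s$, which does not affect their signs.

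In every scheme, each voter ranks $c_p$ or $c_q$ first. So she ranks $c_p$ above all nominees on its left, and $c_q$ above all nominees on its right. The first block voter gives $\alpha_1$ points to $p$ and fewer to each party left of $p$, as $k-p\geq s$. The second does the same for $q$ and the parties right of $q$, as $p\geq s$. Hence only $p$ and $q$ can ever win.

Now consider $\sigma_p-\sigma_q$. Exactly one couple of the first kind is active, and it contributes $\delta^\circ$ or $2\delta^\circ$. An active triple of the second kind contributes at most $-3\delta^\circ$. An active pair of the third kind contributes $-4\delta_1$, which is at most $-4\delta^\circ$ if $s=1$ and is zero otherwise. Thus $\sigma_p\neq\sigma_q$, every scheme has a unique winner, and the three utility models coincide. Party $p$ wins with $(e,x)$ if and only if both values in $e$ are nominated and, when $s=1$, party $q$ nominates $x$.

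If the variable parties nominate a solution, then $q$ wins whatever $p$ does, so the scheme is an equilibrium. If there is no solution, then $p$ has a winning reply in every scheme, so $q$ wins in no equilibrium. If in addition $s=1$, then whenever $p$ wins, $q$ can win by switching its nominee.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Deciding whether a graph has a clique of size $m$ is $\NP$-hard, and $\Wone$-hard with parameter $m$. For $m\geq2$ it is a CSP with $m$ variables ranging over the vertices, in which equal or non-adjacent vertices form the forbidden pairs. Under the assumption of~(a), the size of $F$ in case~(i) is unbounded. We search for the least $k$ with $|F|\geq m+2$ and apply Lemma~\ref{lem:star}. Both $k$ and $\alpha^k_1$ are computable functions of $m$, so this is a parameterised reduction. Under the assumption of~(b), case~(ii) applies with $k$ polynomial in $m$.
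\end{proof}

\paragraph{Rules with Large Treewidth.}
With few steps, we must instead spread the constraints over many parties, all of which are tied for first place. Let $\alpha$ be top-heavy and $T=\max D$, so that $k\geq3T+1$. Call the parties $T+1,\dots,k-T$ \emph{inner} and the others \emph{outer}. Let $t^*$ be the least step that maximises $\delta_t$, and write $\delta^*=\delta_{t^*}$. The parties $p=T+1$ and $q=p+t^*\leq 2T+1$ are inner. Obtain $H(\alpha)$ from $G(\alpha)$ by deleting all edges between outer parties, and then the vertices $p$ and $q$.

\begin{lemma}[$\star$]
\label{lem:fold}
If $\alpha$ is top-heavy, then $|D|\leq\tw(G(\alpha))\leq3\tw(H(\alpha))+8$.
\end{lemma}

\begin{lemma}
\label{lem:csp}
Given a top-heavy vector $\alpha$ and a CSP instance on $H(\alpha)$, we can build in polynomial time a party-aligned single-peaked election with $k$ parties that, under optimistic utilities, has an equilibrium if and only if the instance has a solution. Party $p$ wins in every equilibrium.
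\end{lemma}

\begin{proof}
Subtracting a constant, assume that $\alpha_r=0$ for $r>T$. For each vertex $i$ of $H(\alpha)$, let $P_i$ be the domain of its variable. Each of $P_p$ and $P_q$ has three candidates, labelled rock, paper, and scissors. Order the vertices of $H(\alpha)$ so that the inner ones come first. We create the following voters.
\begin{enumerate}
\item For each forbidden pair of each edge, one couple favours the value of the earlier end over the value of the later end.
\item For all $a,b\in P_p\cup P_q$ from different parties such that the label of $a$ beats that of $b$, there are $k$ couples favouring $a$ over $b$.
\item Each couple so far involves an inner party, so it has a type $(i,i+t)$ with $i\in[k-T]$ and $t\in D$. We add neutral couples until all such types occur as often as the most frequent one.
\end{enumerate}

We first compute the baselines. Fix $i\in[k-T]$. The voters in a couple of type $(i,i+t)$ place the parties $i,\dots,i+T$ in the first $T+1$ positions. Hence, if neutral, the couples of the types $(i,i+t)$ with $t\in D$ together give some number $\beta_o\geq0$ of points to party $i+o$ for $0\leq o\leq T$, and none to other parties. The numbers $\beta_o$ do not depend on $i$. The couples with $t=T$ ensure that $\beta_0,\beta_T>0$. So party $j$ has baseline
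\[
\sum_{\substack{0\leq o\leq T\\ 1\leq j-o\leq k-T}}\beta_o .
\]
For an inner party this equals $\beta=\beta_0+\dots+\beta_T$. For an outer party it is less than $\beta$, because $\beta_T$ or $\beta_0$ is missing.

No couple favours a candidate of an outer party, and one of $p$ and $q$ always scores at least $\beta$. So outer parties never win. Each edge of $H(\alpha)$ has one active couple if it is violated and none otherwise. So every party other than $p$ and $q$ scores less than $\beta+k\delta^*$. It follows that each of $p$ and $q$ can always win, with score $\beta+k\delta^*$, by choosing the label that beats the other's.

In an equilibrium, therefore, both $p$ and $q$ win. They must use the same label, and the winning score is $\beta$. Suppose that some edge is violated, and let $i$ be the first vertex incident with a violated edge. Then $i$ is the earlier end of all its violated edges. So it is inner and scores more than $\beta$, a contradiction. Hence the nominees form a solution.

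Conversely, take a solution and let $p$ and $q$ use the same label. All inner parties win, and outer parties cannot win by deviating. This scheme is an equilibrium.
\end{proof}

It remains to find a hard CSP on $H(\alpha)$. The following lemma is standard; see~\cite{gss}.

\begin{lemma}[$\star$]
\label{lem:grid}
Given a graph $\Gamma$ with at least one edge, a graph $H$, and a model of the $m\times m$ grid as a minor of $H$, we can build in polynomial time a CSP instance on $H$ that has a solution if and only if $\Gamma$ has a clique of size $m$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:top}]
If the treewidth is bounded, then so is the number of steps, by Lemma~\ref{lem:fold}, and Theorem~\ref{thm:main} applies. Otherwise, by the same lemma, the graphs $H(\alpha^k)$ have unbounded treewidth. The Excluded Grid Theorem~\cite{rs} states that, for each $m$, every graph of sufficiently large treewidth has the $m\times m$ grid as a minor. Given $\Gamma$ and $m$, we find by exhaustive search the least $k$ for which $\alpha^k$ is top-heavy and $H(\alpha^k)$ has this minor. This takes time depending only on $m$. Lemmas~\ref{lem:grid} and~\ref{lem:csp} complete a parameterised reduction from the clique problem to both problems.
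\end{proof}

\begin{remark}
Marx~\cite{marx} proved that, under the Exponential Time Hypothesis, there is no recursively enumerable class of graphs $H$ of unbounded treewidth on which binary CSP is solvable in time $f(H)\,L^{o(\tw(H)/\log\tw(H))}$. Under this hypothesis, Lemmas~\ref{lem:fold} and~\ref{lem:csp} exclude the running time $f(k)\,L^{o(w/\log w)}$ in the hard case of Theorem~\ref{thm:top}, where $w=\tw(G(\alpha^k))$. If such a rule has boundedly many values, the exponent $O(w)$ in Theorem~\ref{thm:main} is thus optimal up to a logarithmic factor.
\end{remark}

\section{Finding a Possible or Necessary President}

\textsc{Possible President} asks whether a given party wins in some scheme, and \textsc{Necessary President} asks whether it wins in all schemes. The next result extends Theorem~7 of~\cite{source}, which treats Plurality.

\begin{theorem}
\label{thm:pn}
For party-aligned single-peaked elections with weighted voters, \textsc{Possible President} is solvable within the time bound of Theorem~\ref{thm:main}. \textsc{Necessary President} is solvable in polynomial time for an arbitrary scoring vector given in the input.
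\end{theorem}

\begin{proof}
For the first claim, run the algorithm of Section~\ref{sec:algorithm} with every party declared content. For the second, we use the greedy method that Cechl\'arov\'a and Schlotter~\cite{necessary} gave for Borda. Party $\kappa$ loses in some scheme if and only if $\max_{\vec c}\,(\sigma_j(\vec c)-\sigma_\kappa(\vec c))>0$ for some $j\neq\kappa$. We try all choices of $j$, $c_j$, and $c_\kappa$. By Lemma~\ref{lem:identity}, the difference is then a constant plus
\[
\sum_{i\neq j,\kappa}\bigl(\delta_{|i-\kappa|}M(c_i,c_\kappa)-\delta_{|i-j|}M(c_i,c_j)\bigr),
\]
and each summand can be maximised separately over $c_i\in P_i$.
\end{proof}

\section{Discussion}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Rule} & \textbf{Both equilibrium problems} & \textbf{Reference}\\
\midrule
Two values, short, or Veto-like & $\mathsf P$ & Cor.~\ref{cor:rules}\\
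Maximin & $\mathsf P$ & Cor.~\ref{cor:condorcet}\\
Condorcet-consistent, odd total weight & $\mathsf P$ & Cor.~\ref{cor:condorcet}\\
At most three values & $\mathsf P$ if $\rho_k$ is bounded, else $\Wone$-hard & Thm.~\ref{thm:three}\\
Top-heavy & $\mathsf P$ if $\tw$ is bounded, else $\Wone$-hard & Thm.~\ref{thm:top}\\
Strictly decreasing & $\NP$-complete & Thm.~\ref{thm:many}\\
\bottomrule
\end{tabular}
\caption{\EE\ and \EP\ for party-aligned single-peaked elections with optimistic utilities. The polynomial cases and the last row hold in all three utility models.}
\label{tab:summary}
\end{table}

Table~\ref{tab:summary} collects our results. They do not classify all scoring rules. For \EP\ with optimistic utilities, every unresolved rule has trimmed vectors with boundedly many values and step graphs of unbounded treewidth, and is neither top-heavy nor limited to three values. For \EE, rules with unboundedly many values and $\alpha_1=\alpha_2$ are also only partly covered. The obstacle is that large steps favour the centre of the axis, which restricts the sets of parties that can tie for first place. We also leave open whether the two dichotomies hold for expected and pessimistic utilities.

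Two further questions seem natural. Our reductions use large parties, so it would be interesting to classify the rules when the party size is bounded. Also, we have not tried to optimise the degree of the polynomial, and a fast algorithm for $t$-Approval would be useful in experiments.

\appendix

\section{Proofs Deferred from Section~\ref{sec:structure}}

\subsection{Proof of Lemma~\ref{lem:domain}}

Deleting candidates preserves single-peakedness, which gives the forward direction. For the converse, fix a voter $v$. Any three candidates from different parties occur together in some scheme. So $v$ ranks no candidate below both a member of a party on its left and a member of a party on its right.

Let $v$'s favourite candidate be $a\in P_j$. Her least preferred member of $P_j$ is above all of $P_1\cup\dots\cup P_{j-1}$ or above all of $P_{j+1}\cup\dots\cup P_k$. By symmetry, assume the former. If $i<i'<j$ or $j<i'<i$, then each member of $P_{i'}$ is below $a$, and hence above all of $P_i$. Arrange each of $P_1,\dots,P_j$ from worst to best, and each of $P_{j+1},\dots,P_k$ from best to worst. Along the resulting axis, $v$'s preference increases up to $a$ and decreases afterwards.\qed

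\subsection{Proof of Lemma~\ref{lem:trim}}

We may assume that the step $u$ exists. Put $z=k-u+1$, so that $z\leq s\leq u$. Fix a scheme, and let party $i$ win under $\alpha^*$. We claim that every voter has $c_i$ among her top $u$ nominees.

If $z\leq i\leq u$, this holds because every interval of $u$ elements of $[k]$ contains $z,\dots,u$. Suppose that $i<z$. For every step $t$, an interval of $t$ elements has its right end at or beyond $t\geq s\geq z$. So if it contains $i$, it contains $z$. Under $\alpha^*$, a voter of unit weight gives a nominee $\alpha^*_k$ points, plus $\delta_t$ for each step $t\leq u$ such that the nominee is in her top $t$. Hence every voter gives $c_z$ at least as many points as $c_i$, and strictly more if $c_i$ is outside her top $u$. As $i$ wins, the claim follows. The case $i>u$ is symmetric.

The two vectors agree on their first $u$ entries, so every winner under $\alpha^*$ has the same score under $\alpha$. No party scores more under $\alpha$ than under $\alpha^*$. Thus the two winning scores are equal, and every winner under $\alpha^*$ wins under $\alpha$. A winner under $\alpha$ has at least this common score under $\alpha^*$, so it wins there too.\qed

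\section{Proofs Deferred from Section~\ref{sec:hardness}}

\subsection{Proof of Lemma~\ref{lem:fold}}

Every step $t$ is less than $k/2$, so for each $i\in[k]$ at least one of $i-t$ and $i+t$ lies in $[k]$. Hence $G(\alpha)$ has minimum degree at least $|D|$. Treewidth is at least the minimum degree, which gives the first inequality.

For the second, take an optimal tree decomposition of $H(\alpha)$ and add $p$ and $q$ to all bags. The result covers all edges of $G(\alpha)$ that have an inner end. Define the \emph{partner} of an outer party $i$ as $i+T$ if $i\leq T$, and as $i-T$ if $i>k-T$. Since $k\geq3T+1$, partners are inner. Add each outer party to all bags that contain its partner. The two are adjacent, so they already shared a bag, and the bags containing the outer party still form a subtree.

Outer parties on opposite sides are more than $T$ apart. So two adjacent outer parties lie on the same side, and their partners are adjacent as well. Hence they now share a bag, and we have a tree decomposition of $G(\alpha)$. An inner party is the partner of at most two parties, so bags have size at most $3(\tw(H(\alpha))+3)$.\qed

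\subsection{Proof of Lemma~\ref{lem:grid}}

The model gives disjoint connected vertex sets $U_{x,y}$ of $H$, for $x,y\in[m]$, with an edge of $H$ between the sets of any two adjacent grid cells. A variable in $U_{x,y}$ ranges over its own copy of the ordered pairs $(u,v)$ of vertices of $\Gamma$ such that $u=v$ if $x=y$, and $uv$ is an edge if $x\neq y$. Edges inside $U_{x,y}$ require equal pairs. Edges between $U_{x,y}$ and $U_{x,y+1}$ require equal first entries, and edges between $U_{x,y}$ and $U_{x+1,y}$ require equal second entries. All other variables have a single value, and all other edges forbid nothing.

In a solution, all of $U_{x,y}$ takes one value $(u_x,v_y)$, where $u_x$ depends only on $x$ and $v_y$ only on $y$. The diagonal cells give $u_x=v_x$, and the other cells show that $u_1,\dots,u_m$ are pairwise adjacent. Conversely, a clique $u_1,\dots,u_m$ gives the solution that assigns $(u_x,u_y)$ to all of $U_{x,y}$.\qed

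\subsection{Proof of Theorem~\ref{thm:three}}

We drop the index $k$ and put $g=\gcd(a,b)$. Edges of $G(\alpha)$ stay inside residue classes modulo $g$. If a class is listed in increasing order, the ends of each edge are at most $b/g$ places apart. So $\tw(G(\alpha))\leq b/g$.

Next, group the vertices by their residue modulo $b$. An edge either stays inside a group or joins residues that differ by $a$ modulo $b$. The graph on the groups thus has maximum degree at most two, and so has a tree decomposition with bags of size at most three. Replacing each group by its members gives $\tw(G(\alpha))\leq3\lceil k/b\rceil$. Hence, if $\rho_k$ is bounded, Theorem~\ref{thm:main} gives a polynomial-time algorithm.

Now suppose that $\rho\geq3m$ for an integer $m\geq3$. Then $a<b$ and $k\geq3mb$, so $\alpha$ is top-heavy with $T=b$. Consider the numbers
\[
\nu(x,y)=2b+2+xa+yb\qquad(0\leq x,y<m).
\]
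They are distinct: if $\nu(x,y)=\nu(x',y')$, then $b/g$ divides $x-x'$, which forces $x=x'$ and then $y=y'$. They all exceed $2b+1\geq q$, and the largest is at most
\[
2b+2+(m-1)(2b-1)\leq 2mb\leq k-b .
\]
So they are inner vertices of $H(\alpha)$. Increasing $x$ or $y$ by one changes $\nu(x,y)$ by a step. Hence $H(\alpha)$ contains the $m\times m$ grid as a subgraph.

Lemmas~\ref{lem:grid} and~\ref{lem:csp} now reduce the search for a clique of size $m$ to both equilibrium problems with $k$ parties, for any $k$ with $\rho_k\geq3m$. If $\rho_k$ is unbounded, such a $k$ is computable from $m$, which gives $\Wone$-hardness. If $\rho_k\geq k^\varepsilon$ for all large $k$, we can take $k$ polynomial in $m$, which gives $\NP$-hardness.\qed

\end{document}
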